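# A Short Proof of Throughput Optimality for Predictive Network Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schoeffauer and Wunder introduced a model-predictive policy for discrete-time queueing networks with Markov-modulated links and showed that it is throughput optimal for every prediction horizon. We give a short, self-contained proof of this theorem. The setting is theirs: each link has one origin and at most one destination, arrivals are bounded and independent of the past, and the modulating chain is finite with a unique stationary distribution. A single exchange argument shows that the first control of an optimal trajectory is a max-weight decision up to an additive constant. This removes the horizon from the problem, and stability follows by expanding one square. We obtain almost sure rate stability on the whole stability region, including its boundary, and bounded time-averaged expected queues when the load has positive slack.

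**Index Terms.** Predictive Network Control, Model Predictive Control, Max-Weight, Throughput Optimality

## I. Introduction and Related Research

A discrete-time queueing network is a control system whose state counts waiting packets and whose input switches links on and off. The links compete for resources, transmissions may fail, and an empty queue cannot be served. The basic requirement on a controller is *throughput optimality*: it should keep up with every load that the network is able to carry.

The classical policy with this property is the max-weight policy (MW) of Tassiulas and Ephremides [1], which looks one slot ahead. Its analysis rests on the drift of the sum of squared queue lengths. That analysis is known to tolerate decisions that miss the optimal weight by a bounded amount, called *C-additive approximations* by Neely [2].

Predictive network control (PNC) instead optimizes a trajectory of $H$ controls, applies the first one, and optimizes again in the next slot. Schoeffauer and Wunder proposed it in [3] and gave a proof of its throughput optimality in [4]. The dissertation [5], of which we have seen only the abstract, collects this line of work. The argument of [4] is the only earlier proof known to us. Its Lyapunov function is the value of a second optimal control problem, whose controls depend on the future states of the Markov chain. To estimate the drift, these controls are split into common and state-dependent parts, and nested minimizations and expectations are rearranged until the PNC problem appears.

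The Markov chain by itself does not call for such a construction. It can be handled by a drift over several slots [6], or by a perturbation of the Lyapunov function, as in the work of Buche and Kushner [7]. We use the second idea in its finite-state form, Poisson's equation [8, Ch. 17].

Our **contribution** has two parts. i) We show that PNC is an additive approximation of MW (Lemma 2). The closest earlier statement is [4, Lemma 3], according to which the positiveness constraints change the optimal *value* by a bounded amount. We owe that idea and the threshold $Hn_v$ to it, but prove what we need directly. The new step is to compare two trajectories with the same tail. The tail cancels, leaving a bound on the control that is actually applied. ii) We deduce the theorem from a one-slot drift computation that involves neither a minimization nor the horizon. No stability theorem is quoted, and the whole proof is contained in Section IV.

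## II. System Model & Prerequisites

### A. System Model

We use the model of [4], with $n_q$ queues and $n_v$ links. Vector inequalities are meant entrywise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. From an arbitrary fixed initial state, the queue vector $q_t\in\mathbb N^{n_q}$ evolves by

$$
q_{t+1}=q_t+RM_tv_t+a_t, \tag{1}
$$

where the control $v_t$ must satisfy the *constituency* and *positiveness* constraints

$$
v_t\in\mathcal V=\{v\in\{0,1\}^{n_v}: Cv\le c\},\qquad q_t+R^-v_t\ge 0. \tag{2}
$$

The columns $r^j$ of $R\in\{-1,0,1\}^{n_q\times n_v}$ are the links. As assumed in [4, Sec. II-A], each has exactly one entry $-1$, at its *origin*, and at most one entry $+1$. The matrix $R^-$ keeps only the negative entries of $R$. The entries of $C$ and $c$ are nonnegative. Hence $0\in\mathcal V$, and switching off links never leads out of $\mathcal V$.

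The arrivals are bounded, $0\le a_t\le\hat a$, and have mean $\bar a$ regardless of the past. The diagonal $0/1$ matrix $M_t$ records which transmissions succeed. The success probabilities form a diagonal matrix $W^{s_t}$, selected by a Markov chain $(s_t)$ on a finite set $\mathcal S$ with transition matrix $P$ and unique stationary distribution $\pi$. Formally, if $\mathcal F_t$ is the history up to and including $q_t$, $s_t$ and $v_t$, then

$$
\mathbb E[a_t\mid\mathcal F_t]=\bar a,\qquad
\mathbb E[M_t\mid\mathcal F_t]=W^{s_t},\qquad
\mathbb P[s_{t+1}=s'\mid\mathcal F_t]=P_{s_ts'}. \tag{3}
$$

In [4], the law of $s_t$ is also assumed to converge to $\pi$. We do not need this.

### B. Control Policies and Throughput Optimality

A policy selects $v_t$ subject to (2), using the observations made so far and possibly its own randomness. It **stabilizes** the system [4, Eq. (5)] if the time average of $a_t+RM_tv_t$ tends to zero. We require this almost surely. By (1), it is the same as

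$$
\lim_{t\to\infty} q_t/t=0\quad\text{almost surely}. \tag{4}
$$

A policy is **throughput optimal** [4, Eq. (6)] if it stabilizes the system whenever

$$
\bar a+\sum_{s\in\mathcal S}\pi^sRW^s\bar v^s=-\varepsilon\mathbf 1
\quad\text{for some }\bar v^s\in\operatorname{conv}(\mathcal V) \tag{5}
$$

and some $\varepsilon>0$. In [4], $\bar v^s$ is written as a combination of elements of $\mathcal V$ with nonnegative weights of total at most one. This is equivalent because $0\in\mathcal V$.

The proof in [4] passes through the bound

$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[\mathbf 1^\top q_t]<\infty, \tag{6}
$$

so we establish it as well. Properties (4) and (6) are known as *rate stability* and *strong stability* [6].

## III. Predictive Network Control (PNC)

Fix a horizon $H\ge1$ and let $(q,s)$ be the current state. The success probabilities predicted $k$ slots ahead are

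$$
\bar W_k=\sum_{s'}(P^k)_{ss'}W^{s'}.
$$

These matrices are diagonal with entries in $[0,1]$, and $\bar W_0=W^s$.

A trajectory $u=(u_0,\dots,u_{H-1})\in\mathcal V^H$ is *feasible* if

$$
q+k\bar a+R\sum_{l<k}u_l+R^-u_k\ge0,\qquad k=0,\dots,H-1. \tag{7}
$$

Its cost is the linear part of the predicted sum of squares [4, Eq. (13)],

$$
J_2(u)=\sum_{k=0}^{H-1}(H-k)\,\bigl(2q+(H+k+1)\bar a\bigr)^\top R\bar W_ku_k. \tag{8}
$$

In every slot, the **PNC policy** minimizes (8) over the feasible trajectories and applies the first control $u_0$ of a minimizer. Ties may be broken in any way. A minimizer exists, since the zero trajectory is feasible.

[Remark: Condition (7) is [4, Eq. (15)] with the sign dictated by (2). The block matrix is printed there without its leading minus sign, which is needed for the row $k=0$ to prevent service of an empty queue.]

The case $\varepsilon>0$ of the following statement is the main theorem of [4].

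**Theorem 1.** *For every horizon $H\ge1$, the PNC policy is throughput optimal for the system of Section II-A. More precisely, if (5) holds with $\varepsilon\ge0$, then (4) holds under PNC. If $\varepsilon>0$, then (6) holds too.*

## IV. Proof of Theorem 1

### A. Preliminaries

Constants $K_i$ may depend on the network, the load and the horizon, but never on the state or the time.

MW minimizes the weight $q^\top RW^sv$ over the controls $v$. The first lemma says that PNC nearly does the same.

**Lemma 2.** *There is a constant $K_1$ such that, in every state $(q,s)$, the control $u_0$ applied by PNC satisfies*

$$
q^\top RW^s(u_0-v)\le K_1\qquad\text{for all }v\in\operatorname{conv}(\mathcal V). \tag{9}
$$

*Proof.* By linearity, we may assume $v\in\mathcal V$. Call a link *starved* if its origin $i$ has $q^i<Hn_v$. Let $u$ be the optimal trajectory, put

$$
y=(v,u_1,\dots,u_{H-1}),
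$$

and let $z\in\mathcal V^H$ be $y$ with every starved link switched off in every slot.

The trajectory $z$ takes nothing from a queue with fewer than $Hn_v$ packets, and at most $Hn_v$ packets in total from any other queue. It therefore satisfies (7), and so $J_2(u)\le J_2(z)$.

Let $\alpha=\max_i\bar a^i$. The only negative entry of a starved link is at its origin $i$, so each of its coefficients in (8) is at least

$$
-H(2q^i+2H\bar a^i)\ge-2H^2(n_v+\alpha). \tag{10}
$$

At most $Hn_v$ entries were switched off, hence

$$
J_2(u)\le J_2(z)\le J_2(y)+2H^3n_v(n_v+\alpha).
$$

Since $u$ and $y$ differ only in their first control, this reads

$$
H\bigl(2q+(H+1)\bar a\bigr)^\top RW^s(u_0-v)\le 2H^3n_v(n_v+\alpha).
$$

Finally, $|\bar a^\top RW^s(u_0-v)|\le n_v\alpha$, which gives (9) with $K_1=H^2n_v(n_v+2\alpha)$. $\square$

The second lemma is the standard solvability of Poisson's equation. We include its proof for completeness.

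**Lemma 3.** *If $d:\mathcal S\to\mathbb R^{n_q}$ satisfies $\sum_s\pi^sd(s)=0$, then there is an $h:\mathcal S\to\mathbb R^{n_q}$ with*

$$
h(s)-\sum_{s'}P_{ss'}h(s')=d(s)\qquad\text{for all }s. \tag{11}
$$

*Proof.* Let $\mu$ be a row vector with $\mu P=\mu$. Then $|\mu|\le|\mu|P$ entrywise, with equality because both sides have the same sum. Thus $|\mu|$ and $|\mu|+\mu$ are nonnegative and invariant, hence multiples of $\pi$, and so is $\mu$. The range of $I-P$ is therefore the orthogonal complement of $\pi$, which contains each coordinate of $d$. $\square$

### B. Main Proof

Assume (5) with $\varepsilon\ge0$. Then Lemma 3 applies to $d(s)=\bar a+RW^s\bar v^s+\varepsilon\mathbf 1$. With the resulting $h$, define the shifted queue vector and its increment,

$$
x_t=q_t+h(s_t),\qquad \Delta_t=x_{t+1}-x_t.
$$

Both $\|h(s_t)\|$ and $\|\Delta_t\|$ are bounded by a constant $K_2$, so

$$
\|x_{t+1}\|^2-\|x_t\|^2=2q_t^\top\Delta_t+2h(s_t)^\top\Delta_t+\|\Delta_t\|^2\le 2q_t^\top\Delta_t+3K_2^2.
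$$

By (1), (3) and (11),

$$
\mathbb E[\Delta_t\mid\mathcal F_t]=\bar a+RW^{s_t}v_t-d(s_t)=RW^{s_t}(v_t-\bar v^{s_t})-\varepsilon\mathbf 1.
$$

Lemma 2 with $v=\bar v^{s_t}$ now gives, for $K_3=2K_1+3K_2^2$,

$$
\mathbb E\bigl[\|x_{t+1}\|^2-\|x_t\|^2\bigm|\mathcal F_t\bigr]\le K_3-2\varepsilon\,\mathbf 1^\top q_t. \tag{12}
$$

Taking expectations and summing over $t<T$, we obtain

$$
\mathbb E\|x_T\|^2+2\varepsilon\sum_{t=0}^{T-1}\mathbb E[\mathbf 1^\top q_t]\le\|x_0\|^2+K_3T. \tag{13}
$$

Both terms on the left are nonnegative. If $\varepsilon>0$, the bound on the second term is (6).

The bound on the first term yields (4) by the subsequence argument familiar from the strong law of large numbers. It shows that $\sum_{n\ge1}\|x_{n^2}\|^2/n^4$ has finite expectation, so $x_{n^2}/n^2\to0$ almost surely. For $n^2\le t<(n+1)^2$ we have $\|q_t\|\le\|x_{n^2}\|+(2n+1)K_2$. Hence $q_t/t\to0$ almost surely, and Theorem 1 is proved. $\square$

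## V. Further Applications of the Argument

Nothing in this section is needed for Theorem 1. It addresses the remarks that accompany the theorem in [4].

### A. Other Predictions and Objectives

Section IV-B uses the policy only through (9). We can therefore also confirm the remark in [4] that more precise predictions remain throughput optimal.

Number the predicted slots from $0$, and let $(q,s)$ be the current state. The three prediction types of [4] let $u_k$ be i) a function of $(q_k,s_k)$, ii) a constant, or iii) a function of $s_k$. Positiveness may be imposed through (2) or (7), along every realization or in expectation. Put

$$
G(u)=\sum_{k=0}^{H-1}2(H-k)\,\mathbb E\bigl[q^\top RW^{s_k}u_k\bigr].
$$

Consider any objective that equals $G(u)$ up to a term independent of $u$ and a remainder bounded uniformly in $q$, $s$ and $u$. This includes $J_2$. It also includes the full sum of squares $\mathbb E\sum_{k=1}^H\|q_k\|^2$, as one sees by expanding each square around $q$.

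**Corollary 4.** *Theorem 1 holds for each of the three prediction types and each such objective.*

*Proof.* Let $y_k$ minimize the $k$-th term of $G$ without regard to positiveness. For type ii), it minimizes $q^\top R\bar W_kv$ over $\mathcal V$. For the other types, it minimizes $q^\top RW^{s_k}v$ and is a function of $s_k$ alone.

As in Lemma 2, switching off the starved links makes $y$ feasible along every realization and raises $G$ by at most a constant. It also preserves the prediction type. So the optimal $u$ satisfies $G(u)-G(y)\le K_4$. This difference is a sum of $H$ nonnegative terms, the first of which is $2H\,q^\top RW^s(u_0-y_0)$. By the choice of $y_0$, (9) follows with constant $K_4/(2H)$. $\square$

### B. Other Readings of Throughput Optimality

Throughput optimality is described informally in [4] as stabilizing every arrival rate that some policy can stabilize. Theorem 1 gives this literally, because it allows $\varepsilon=0$. Under any policy,

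$$
\frac{\mathbb E[q_T]-q_0}{T}=\bar a+\sum_s\pi_T^sRW^s\bar v_T^s,
$$

where $\pi^s_T$ is the expected fraction of the first $T$ slots spent in state $s$, and $\bar v^s_T\in\operatorname{conv}(\mathcal V)$ is the mean control in those slots. If the policy achieves (4), the left side tends to zero by bounded convergence. Since $\pi_T\to\pi$ and $\operatorname{conv}(\mathcal V)$ is compact, a subsequence yields (5) with $\varepsilon=0$.

For $\varepsilon>0$, one may also want $\mathbb E[q_t]$ to be bounded without averaging over time. This follows from (12) by Hajek's exponential argument [9]. The increments of $\rho_t=\|x_t\|$ are bounded by $K_2$, and

$$
2\rho_t(\rho_{t+1}-\rho_t)\le\rho_{t+1}^2-\rho_t^2,\qquad \mathbf 1^\top q_t\ge\rho_t-K_2.
$$

So their conditional mean is at most $-\varepsilon/2$ whenever $\rho_t$ exceeds some constant $K_5$. Using $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, we get for small $\theta>0$

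$$
\mathbb E\,e^{\theta\rho_{t+1}}\le(1-\theta\varepsilon/4)\,\mathbb E\,e^{\theta\rho_t}+e^{\theta(K_5+K_2)}.
$$

Hence $\sup_t\mathbb E\,e^{\theta\rho_t}<\infty$, and in particular $\sup_t\mathbb E\|q_t\|<\infty$.

### C. Networks with Synchronized Queues

Links with several origins lie outside the theorem of [4], which studies them by simulation. Our proof shows where the single origin matters, namely in (10). A link that drains an empty queue together with a long one cannot be activated, yet its coefficient in (8) can be arbitrarily negative. We make no claim about such networks.

## VI. Conclusion

When every link has a single origin, the control applied by PNC is within a constant of the max-weight optimum, for any fixed horizon. Throughput optimality follows from this deterministic fact and the drift of $\|q_t+h(s_t)\|^2$. The auxiliary control problem of the original proof is not needed, and the same argument covers the boundary of the stability region and the more precise prediction types.
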